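# The Exact Price of Splitting the Data Matrix in Surrogate-Based SVM Training

Claude

*Autonomous unpublished manuscript*

**Abstract—**The surrogate-based method (SBM) of Teng, Liu, Xie, Lu and Kang trains a support vector machine (SVM) by splitting the data matrix into two nonnegative parts. Earlier multiplicative updates split the Gram matrix, which costs more per iteration. SBM depends on the coordinates of the data, although the SVM does not. We ask how much speed SBM loses in the best coordinates. For $d-1$ features and a bias, some rotation limits the asymptotic slowdown to the factor $d+1$. Even when arbitrary factorizations of the Gram matrix are allowed, this bound is sharp if and only if a Hadamard matrix of order $d$ exists. A slowdown proportional to $d$ persists on well-scaled data. We then remove the loss. A monotone randomized multiplicative update has the iteration cost of SBM and the convergence speed of Gram splitting, both up to absolute constants.

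**Keywords—**surrogate; multiplicative update; convergence rate; Hadamard matrix; Cauchy projection

## I. INTRODUCTION

Training an SVM amounts to solving a quadratic program. Multiplicative updates solve it by rescaling all dual variables at once, and they need no step size. They differ mainly in how they handle the signs in the quadratic term.

We first fix the notation. A prime denotes the transpose, $e$ is a vector of ones, and $E$ is an identity matrix. Absolute values and inequalities are entrywise, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. The rows of the $M\times N$ matrix $A$ are the training points, and the diagonal matrix $D$ holds their labels $\pm1$. Put $d=N+1\ge2$. For a penalty parameter $\beta>0$, the dual problem in [1] is

$$\min_{u\ge0}\ F(u)=\tfrac12u'Qu-e'u,\qquad Q=\frac E\beta+G,\qquad G=Z'Z,\qquad Z=\begin{bmatrix}e'D\\A'D\end{bmatrix}.\tag{1}$$

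We write $z_j\in\mathbb R^d$ for the columns of $Z$ and $g=Qu-e$ for the gradient. The unique solution is $u^*$, with value $F^*$ and gradient $g^*$.

The updates of Sha, Saul and Lee [2] and of Xiao and Chen [3] separate the positive and negative entries of $Q$. Their steps are governed by $|Z'Z|u$, which takes $M^2$ operations with a stored Gram matrix. This storage is a known obstacle in practice [4]. The steps of SBM [1] are governed by $|Z|'|Z|u$, which takes $O(Md)$ operations but can be much larger. The rates of Gram-splitting updates are studied in [2] and [5]. To our knowledge, they have not been compared with the rate of SBM.

A fair comparison should let SBM choose its coordinates. Problem (1) is unchanged if $Z$ is replaced by any $B$ with $B'B=G$, such as a rotation of $Z$ or a sparse factor with many rows. Our question is the following: *how much slower than Gram splitting can SBM be when it is given the best factor?*

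The closest matrix problem is that of Balan and Jiang [6], who compare the smallest possible $e'|B|'|B|e$ with $e'|G|e$. Bandeira, Mixon and Steinerberger [7] showed that the worst ratio lies between $c\sqrt M$ and $M$. Their construction gives a loss of order $\sqrt d$ in rank $d$. A convergence rate depends on the individual coordinates rather than their sum, and for this coordinatewise question we obtain linear growth with the exact constant. Our examples place the loss on points of zero weight, so they give no new bound for the sum.

Theorems 1–3 answer the question. Theorem 4 shows that cheap iterations and the speed of Gram splitting can nevertheless be had together.

## II. METHODOLOGY

**Definition 1:** (Curvature) Let $u>0$. A vector $p>0$ is a *curvature* at $u$ if

$$x'Qx\le\sum_j p_jx_j^2/u_j\quad\text{for all }x.\tag{2}$$

In that case $F(u)+g'x+\frac12\sum_jp_jx_j^2/u_j$ is a surrogate for $F(u+x)$. Minimizing it gives

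$$u_j^{\rm new}=u_j\left(1-\frac{g_j}{p_j}\right),\qquad F(u)-F(u^{\rm new})\ge\frac12\sum_j\frac{u_jg_j^2}{p_j}\ge\frac{\|u^{\rm new}-u\|^2}{2\beta}.\tag{3}$$

The new point is positive whenever $p\ge Qu$.

Both curvatures below come from a standard inequality, valid for every symmetric $K$:

$$x'Kx\le\sum_j(|K|u)_jx_j^2/u_j.\tag{4}$$

It follows from $2|x_jx_l|\le x_j^2u_l/u_j+x_l^2u_j/u_l$.

### A. Surrogate from the Gram Matrix

Taking $K=Q$ in (4) gives the curvature

$$p^G=|Q|u=u/\beta+|G|u.\tag{5}$$

With this choice, (3) is the update of [3] without its stabilizing constant. We call it the *Gram update*. Its guaranteed decrease is

$$\Psi(u)=\frac12\sum_j u_jg_j^2/p_j^G.$$

The update of [2] is closely related. Let $a_j$ and $b_j$ be the $j$th entries of $\max(Q,0)u$ and $\max(-Q,0)u$. That update multiplies $u_j$ by the positive root of $a_j\rho^2=\rho+b_j$, which equals $1-g_j/p_j$ for $p_j=a_j+b_j/\rho$. At $u^*$ we have $\rho\le1$, so $b_j\le b_j/\rho=a_j\rho-1\le a_j$. Hence $p^G\le p\le2p^G$ there, and either update can serve as the benchmark up to a factor of two.

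### B. Surrogate from a Factor

A *factor* is a real matrix $B$, with any number of rows, such that $B'B=G$, together with a splitting $B=B^+-B^-$ into nonnegative matrices. Put $W=B^++B^-\ge|B|$. The matrix

$$K=Q+W'W=E/\beta+2(B^+)'B^++2(B^-)'B^-$$

is nonnegative, and $K-Q$ is positive semidefinite. Thus (4) gives the curvature

$$p^B=Qu+W'Wu\ \ge\ Qu+|B|'|B|u.\tag{6}$$

Equality holds for the minimal splitting, where $W=|B|$.

For $B=Z$, update (3) is SBM as it follows from the derivatives in [1, (21)]. (The labels $L_2$ and $L_3$ are interchanged in [1, (22)], and we do not use the simplification [1, (24)].) We keep the name SBM for every factor.

### C. Derivation of a Randomized Update Rule

If $\xi$ has independent standard Cauchy entries, then $(Q(u\circ\xi))_j$ is distributed as $p_j^G$ times a standard Cauchy variable. Products with $Q$ therefore carry information about $|Q|u$.

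This way of estimating 1-norms is due to Indyk [8], and the geometric mean used below is the estimator of Li, Hastie and Church [9]. Random products have also been used to equilibrate matrices [10]. What makes a constant number of products sufficient here is that the surrogate is separable. We need only the marginal distribution of each estimate, so no union bound over the $M$ coordinates is required.

Fix an integer $k\ge3$ and set

$$\alpha_k=\left(\frac{\cos(\pi/2k)}{\cos(\pi/k)}\right)^k,\qquad \eta_k=\left(1-\tan^2\frac{\pi}{2k}\right)^k.$$

Then $\eta_5>1/2$, and $\eta_k\to1$. At each iteration, draw fresh independent Cauchy vectors $\xi^1,\dots,\xi^k$ and compute

$$\tilde p_j=\max\Big\{(Qu)_j,\ \alpha_k\prod_{i=1}^k\big|(Q(u\circ\xi^i))_j\big|^{1/k}\Big\},\qquad v_j=-\frac{u_jg_j}{\tilde p_j}.\tag{7}$$

If $g=0$, keep $u$. Otherwise set

$$u^{\rm new}=u+sv,\qquad s=\min\Big\{1,\frac{-g'v}{v'Qv}\Big\}.\tag{8}$$

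This $s$ minimizes $F(u+sv)$ on $[0,1]$.

An iteration uses $k+2$ products of the form $Qx=x/\beta+Z'(Zx)$. For fixed $k$, its cost is proportional to the number of nonzero entries of $Z$, as for SBM. The rule does not depend on the choice of factor.

## III. CONVERGENCE

The Kuhn–Tucker conditions for (1) are $u^*\ge0$, $g^*\ge0$ and $u^*\circ g^*=0$. Let $S=\{j:u_j^*>0\}$, which is nonempty because the gradient at zero is $-e$. All iterations start from a positive vector. Statements about rates use the following condition.

**Assumption 1:** $g_j^*>0$ for every $j\notin S$.

**Definition 2:** (Relaxation time and price) For $p=p^G$ or $p^B$, evaluated at $u^*$, put

$$\tau(p)=\max\left\{\max_{0\ne x\in\mathbb R^S}\frac{\sum_{j\in S}p_jx_j^2/u_j^*}{x'Q_{SS}x},\ \ \max_{j\notin S}\frac{p_j}{g_j^*}\right\}.\tag{9}$$

An empty maximum is omitted. Write $\tau_G=\tau(p^G)$ and $\tau_B=\tau(p^B)$. The *price* in dimension $d$ is

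$$\Gamma_d=\sup\ \inf_B\ \tau_B/\tau_G.$$

The infimum is over all factors. The supremum is over all problems (1) with $d-1$ features that satisfy Assumption 1.

Lemma 2 explains the name: near the solution, a fixed reduction of the error takes about $\tau$ iterations. We begin with six lemmas. The first isolates the convergence argument of [1].

**Lemma 1:** A positive sequence $u^t$ converges to $u^*$ if

1. $F(u^t)-F(u^{t+1})\ge\|u^{t+1}-u^t\|^2/(2\beta)$;
2. $u_j^tg_j(u^t)^2\to0$ for every $j$;
3. $u_j^{t+1}\ge u_j^t$ whenever $g_j(u^t)<0$.

In particular, the Gram update converges, and SBM converges for every factor.

*Proof:* By the first condition, the sequence is bounded and its increments tend to zero. By the second, each accumulation point satisfies $u\circ g=0$. Such a point is determined by its support, since $Q$ is positive definite. There are thus finitely many accumulation points, and vanishing increments force convergence.

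If $g_j<0$ at the limit, then $u_j^t\to0$. But the third condition makes $u_j^t$ eventually nondecreasing, which is impossible for a positive sequence. The limit therefore satisfies the Kuhn–Tucker conditions.

For the two deterministic updates, the conditions follow from (3), because their curvatures are bounded on bounded sets. ∎

**Lemma 2:** For the Gram update and for SBM, the following statements hold.

(a) The Jacobian of the update at $u^*$ has spectral radius $1-1/\tau(p)$.

(b) For every positive start and every $j\notin S$,
$$\liminf_t\,(F(u^t)-F^*)^{1/t}\ge1-g_j^*/p_j(u^*).$$

(c) Every factor satisfies $\tau_B\ge\tau_G/2$.

*Proof:* Let $\Lambda=\operatorname{diag}(u_j^*/p_j)_{j\in S}$. The Jacobian is block triangular, with diagonal blocks $E-\Lambda Q_{SS}$ and $\operatorname{diag}(1-g_j^*/p_j)_{j\notin S}$. By (2) and continuity, the eigenvalues of $\Lambda Q_{SS}$ lie in $(0,1]$. The smallest is the reciprocal of the first term in (9). Also $p_j\ge1+g_j^*$, so the second block is positive. This proves (a).

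For (b), note that $F(u)-F^*\ge g_j^*u_j$ and $u_j^{t+1}/u_j^t\to1-g_j^*/p_j(u^*)$.

For (c), the Kuhn–Tucker conditions give $u^*/\beta\le e+|G|u^*$. Hence $p^G\le e+2|G|u^*$, whereas $p^B\ge e+|G|u^*$. Expression (9) is monotone and homogeneous in $p$. ∎

We use John's theorem [11] in the following form. Suppose the Euclidean ball is the ellipsoid of least volume containing the unit ball of a norm $\|\cdot\|_*$ on $\mathbb R^r$. Then

$$\|x\|\le\|x\|_*\le\sqrt r\,\|x\|,\tag{10}$$

and some probability measure $\nu$ on $\{x:\|x\|=\|x\|_*=1\}$ satisfies $\int xx'\,d\nu=E/r$.

**Lemma 3:** For every nonzero $u\ge0$, there is an orthogonal matrix $\Theta$ such that $B=\Theta Z$ satisfies
$$|B|'|B|u\le d\,|G|u.$$

*Proof:* Put $h(z)=\sum_lu_l|z_l'z|$, so that $h(z_j)=(|G|u)_j$. This function is a norm on $V=\operatorname{span}\{z_l:u_l>0\}$ and vanishes on $V^\perp$. Let $r=\dim V$.

Take the ellipsoid of least volume containing the unit ball of $h$ in $V$. Let its orthonormal axes be $\theta_1,\dots,\theta_r$, with half-lengths $t_1,\dots,t_r$. Complete the axes to an orthonormal basis of $\mathbb R^d$, and use this basis as the rows of $\Theta$. John's theorem applies to

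$$\|x\|_*=h\Big(\sum_{i\le r}x_it_i\theta_i\Big).$$

Write $\varepsilon_i$ for the coordinate vectors. By (10),

$$L:=\Big(\sum_{i\le r}\|\varepsilon_i\|_*^2\Big)^{1/2}\le r.\tag{11}$$

Fix $j$ and put $x_i=\theta_i'z_j/t_i$ for $i\le r$. Then $\|x\|_*=h(z_j)$, and

$$(|B|'|B|u)_j=\sum_{i\le r}|\theta_i'z_j|\,h(\theta_i)=\sum_{i\le r}|x_i|\,\|\varepsilon_i\|_*\le L\|x\|\le L\,(|G|u)_j.\tag{12}$$

Since $L\le d$, the lemma follows. ∎

The lower bounds use data whose non-support vectors form, up to scale, the dual basis of the support vectors.

**Lemma 4:** Let $X$ and $Y$ be $d\times d$ matrices whose first rows have entries $\pm1$. Suppose that
$$X'Y=dE,\qquad X'Xe=d\sigma^2e.$$
Choose $m>1$ with $m\sigma^2<1$, and put $Z=[X,Y]$ and $1/\beta=d(1/m-\sigma^2)$. This is a problem (1) with $2d$ points, and

$$u^*=\frac md\begin{bmatrix}e\\0\end{bmatrix},\qquad g_j^*=m-1,\qquad p_j^G(u^*)=m\quad(j>d).$$

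Every factor has the form $B=\Theta Z$ with $\Theta'\Theta=E$. For some $j>d$,

$$p_j^B(u^*)\ge m\Big(1+\frac1{d^2}\sum_\theta\|X'\theta\|_1\|Y'\theta\|_1\Big),\tag{13}$$

where $\theta'$ runs over the rows of $\Theta$.

*Proof:* The first row of $Z$ defines $D$, and the other rows define $A$. The stated vector gives $(Qu^*)_j=1$ for $j\le d$ and $(Qu^*)_j=m$ for $j>d$. It is therefore the solution, and Assumption 1 holds. The value of $p_j^G$ follows from $Y'X=dE$.

If $B'B=Z'Z$, then $B$ and $Z$ have the same kernel, so $B=\Theta Z$. Since $Z$ has full row rank, $\Theta'\Theta=E$. Finally,

$$\sum_{j>d}(|B|'|B|u^*)_j=\frac md\sum_\theta\|X'\theta\|_1\|Y'\theta\|_1.$$

Averaging (6) over $j>d$ proves (13). ∎

**Lemma 5:** Let $0<q<1$, $\Sigma=\operatorname{diag}(1,q,\dots,q^{d-1})$ and $c_q=(1-q^2)/(1+q^2)$. Then
$$\|\Sigma\theta\|_\infty\|\Sigma^{-1}\theta\|_\infty\ge c_q\|\theta\|^2\quad\text{for all }\theta.$$

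*Proof:* Let $\theta\ne0$, call the two norms $a$ and $b$, and write $a/b=q^{2\zeta}$. Since $|\theta_{i+1}|\le\min(aq^{-i},bq^i)$, we have $\theta_{i+1}^2\le ab\,q^{2|i-\zeta|}$. If $f$ is the fractional part of $\zeta$, convexity in $f$ gives

$$\sum_{i\in\mathbb Z}q^{2|i-\zeta|}=\frac{q^{2f}+q^{2(1-f)}}{1-q^2}\le\frac1{c_q}.\qquad∎$$

**Lemma 6:** As $u\to u^*$ through positive vectors,
$$\Psi(u)\ge\frac{1-o(1)}{2\tau_G}\,(F(u)-F^*).$$

*Proof:* Put $\delta=u-u^*$, $\ell=\sum_{j\notin S}g_j^*u_j$ and $w=\delta_S'Q_{SS}\delta_S$. Assumption 1 gives $\|\delta_{S^c}\|=O(\ell)$. Hence

$$F(u)-F^*=\ell+\tfrac12w+o(\ell),\qquad g_S=Q_{SS}\delta_S+O(\ell).$$

The indices outside $S$ contribute at least $(1-o(1))\ell/\tau_G$ to $2\Psi(u)$. With $\Lambda$ as in Lemma 2, the indices in $S$ contribute

$$(1+o(1))\,\delta_S'Q_{SS}\Lambda Q_{SS}\delta_S+o(\ell).$$

This is at least $(1-o(1))w/\tau_G-o(\ell)$, since the eigenvalues of $\Lambda Q_{SS}$ are at least $1/\tau_G$. Adding the two contributions proves the lemma. ∎

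We now turn to the four theorems. A Hadamard matrix of order $d$ is a matrix $H$ with entries $\pm1$ and $HH'=dE$.

**Theorem 1:** Suppose a Hadamard matrix of order $d$ exists, and let $0<q\le1/2$. There is an explicit problem with $2d$ points and $d-1$ features for which

$$\tau_G=3,\qquad \tau_B\ge3(1+c_qd)\quad\text{for every factor }B.$$

Moreover, for every factor and every positive start, SBM satisfies

$$\liminf_t\,(F(u^t)-F^*)^{1/t}\ge1-\frac1{3(1+c_qd)}.$$

*Proof:* Change the signs of columns so that the last row of $H$ is $e'$. Apply Lemma 4 with

$$X=\Sigma H,\qquad Y=\Sigma^{-1}H,\qquad \sigma=q^{d-1},\qquad m=3/2.\tag{14}$$

For the Gram update, the second term of (9) equals $m/(m-1)=3$.

The entries of $X'X$ have absolute value at most $\sum_{i\ge0}q^{2i}\le4/3$. Thus $p_j^G\le1+\frac32\cdot\frac43=3$ on $S$. The smallest eigenvalue of $Q_{SS}$ is $1/\beta+d\sigma^2=2d/3$, and $u_j^*=3/(2d)$ on $S$. The first term of (9) is therefore at most $3$, so $\tau_G=3$.

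For every $x$, we have $\|H'x\|_1\ge\|HH'x\|_\infty=d\|x\|_\infty$. Lemma 5 and $\sum_\theta\|\theta\|^2=d$ now give

$$\frac1{d^2}\sum_\theta\|X'\theta\|_1\|Y'\theta\|_1\ge\sum_\theta\|\Sigma\theta\|_\infty\|\Sigma^{-1}\theta\|_\infty\ge c_qd.\tag{15}$$

By (13), some $j\notin S$ has $p_j^B/g_j^*\ge3(1+c_qd)$. The claims follow from (9) and Lemma 2(b). ∎

Without optimizing the factor, the loss can be unbounded in a fixed dimension. If a row of a fixed $\Theta$ has two nonzero entries $\theta_i$ and $\theta_l$, the middle expression in (15) is at least $|\theta_i\theta_l|/q$. Thus $\tau_B\to\infty$ as $q\to0$, while $\tau_G=3$.

**Theorem 2:** For every $d\ge2$,
$$\Gamma_d\le d+1,$$
and rotations suffice for this bound. Equality holds if and only if a Hadamard matrix of order $d$ exists. Over all dimensions, $\Gamma_d/d\to1$ as $d\to\infty$.

*Proof:* Apply Lemma 3 at $u^*$ and use the minimal splitting. By (5), (6) and (12), $p^B\le(1+L)p^G$. Hence

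$$\tau_B\le(1+L)\tau_G\le(d+1)\tau_G.\tag{16}$$

For a Hadamard order, letting $q\to0$ in Theorem 1 gives $\Gamma_d=d+1$.

Appending a zero feature shows that $\Gamma_d$ is nondecreasing. Kronecker products give Hadamard matrices of all orders $2^a12^b$. The ratio of consecutive such orders tends to one, because $\log12/\log2$ is irrational. Therefore $\Gamma_d/d\to1$.

Conversely, suppose $\Gamma_d=d+1$. By (16), there is a sequence of problems with $L\to d$. By (10) and (11), eventually $r=d$, and $\|\varepsilon_i\|_*\to\sqrt d$ for every $i$.

Each of these norms has the form

$$\|x\|_*=\int|x'v|\,d\mu(v)$$

for a finite positive measure $\mu$ on the unit sphere. Its total mass $|\mu|$ is at most $\int\|v\|_1\,d\mu=\sum_i\|\varepsilon_i\|_*\le d^{3/2}$.

Pass to a subsequence along which these measures and the John measures converge weakly, and call the limits $\mu$ and $\nu$. Then

$$\int\|v\|_1\,d\mu=d^{3/2},\qquad \iint|x'v|\,d\nu\,d\mu=1,\qquad \int xx'\,d\nu=\frac Ed.\tag{17}$$

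The lower bound in (10) passes to the limit, so the support of $\mu$ spans $\mathbb R^d$.

Every unit vector $v$ satisfies

$$\|v\|_1\le\sqrt d,\qquad \int|x'v|\,d\nu\ge\int(x'v)^2\,d\nu=\frac1d.\tag{18}$$

Integrate these inequalities against $\mu$ and use (17). The first gives $|\mu|\ge d$, and the second gives $|\mu|\le d$. By continuity, both are equalities at every $v$ in the support of $\mu$.

The first equality says that all entries of $v$ are $\pm1/\sqrt d$. The second says that every vector in the support of $\nu$ is orthogonal to $v$ or equals $\pm v$. Since $\int(x'v)^2\,d\nu>0$, one of $\pm v$ belongs to that support.

It follows that any two vectors in the support of $\mu$ are parallel or orthogonal. As they span $\mathbb R^d$, they include an orthonormal basis. Multiplying this basis by $\sqrt d$ gives a Hadamard matrix. ∎

The features in (14) have very different scales. The next theorem shows that this is needed only for the exact constant.

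We use Kashin's theorem in its proportional form [12], [13, Ch. 6]. There is an absolute $\kappa\in(0,1)$ such that, with probability tending to one as $d\to\infty$, all vectors in a uniformly random subspace of $\mathbb R^d$ of dimension at most $3d/4$ satisfy

$$\|x\|_1\ge\kappa\sqrt d\,\|x\|.\tag{19}$$

**Theorem 3:** There are absolute constants $c,C>0$ with the following property. For every sufficiently large even $d$, there is a problem with $2d$ points and $d-1$ features such that

- $c\sqrt d\le\|z_j\|\le C\sqrt d$ for every $j$;
- $ZZ'$ has condition number at most $C$;
- $\tau_G\le C\sqrt d$, and $\tau_B\ge cd\,\tau_G$ for every factor $B$.

*Proof:* Take a random orthogonal decomposition $\mathbb R^d=R_1\oplus R_2\oplus R_3$, with $\dim R_1=\dim R_3=\lfloor d/3\rfloor$. For large $d$, we can fix an outcome in which (19) holds on both $R_1\oplus R_2$ and $R_2\oplus R_3$.

Choose a sign vector $y\perp e$. Let $V_i=R_i\cap\{y,e\}^\perp$ for $i=1,2,3$, and let $V_0$ be the orthogonal complement of their sum. Then $y,e\in V_0$ and $\dim V_0\le6$. For large $d$, also $\dim V_2\ge d/4$.

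Put $q=\kappa/4$. Define a symmetric matrix $T$ with eigenvalues $1/q$, $1$ and $q$ on $V_1$, $V_2$ and $V_3$, respectively. On $V_0$, let $Te=e/2$ and let $T$ fix every vector orthogonal to $e$. Let $U$ be an orthogonal matrix with first row $y'/\sqrt d$.

Since $Ty=y$, Lemma 4 applies with

$$X=\sqrt d\,UT,\qquad Y=\sqrt d\,UT^{-1},\qquad \sigma=\tfrac12,\qquad \frac m{m-1}=2+\frac{4\sqrt d}{q^2}.$$

Here $1<m\le2$. The first two assertions hold because the spectrum of $T$ lies in $[q,1/q]$.

For $j\in S$, we have

$$p_j^G\le1+m\|T^2\varepsilon_j\|_1\le1+\frac{2\sqrt d}{q^2},\qquad \frac{u_j^*}{\beta}=1-\frac m4\ge\frac12.$$

The first term of (9) is thus at most $m/(m-1)$, and so $\tau_G=m/(m-1)$.

Now fix a factor. For each row $\theta'$ of $\Theta$, put $\phi=U'\theta$, and let $\phi_i$ be its component in $V_i$. The identity $\sum\phi\phi'=E$ gives $\sum\|\phi_i\|^2=\dim V_i$. We have

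$$T\phi=(\phi_1/q+\phi_2)+q\phi_3+T\phi_0,\qquad T^{-1}\phi=(\phi_3/q+\phi_2)+q\phi_1+T^{-1}\phi_0.$$

Apply (19) to the vectors in parentheses. Both $\|T\phi\|_1$ and $\|T^{-1}\phi\|_1$ are then at least $\sqrt d\,a_\phi$, where

$$a_\phi=\max\{0,\ \kappa\|\phi_2\|-q\|\phi\|-2\|\phi_0\|\}.$$

For large $d$, the triangle inequality gives

$$\Big(\sum a_\phi^2\Big)^{1/2}\ge\frac{\kappa\sqrt d}2-q\sqrt d-2\sqrt6\ge\frac{\kappa\sqrt d}5.$$

Hence $d^{-2}\sum_\theta\|X'\theta\|_1\|Y'\theta\|_1\ge\kappa^2d/25$. By (13), $\tau_B\ge(1+\kappa^2d/25)\tau_G$. ∎

**Theorem 4:** For every problem (1) and every $k\ge3$, the iterates of (7)–(8) are almost surely positive, have nonincreasing cost, and converge to $u^*$. At every iteration,

$$\mathbb E\big[F(u^t)-F(u^{t+1})\mid u^t\big]\ge\eta_k\Psi(u^t).\tag{20}$$

Under Assumption 1, almost surely,

$$\limsup_t\,(F(u^t)-F^*)^{1/t}\le1-\frac{\eta_k}{2\tau_G}.\tag{21}$$

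For $k=5$, the right side is less than $1-1/(4\tau_G)$.

*Proof:* Almost surely $\tilde p>0$. Since $\tilde p\ge Qu$, the vector $u+v$ is positive, and so is $u+sv$. The derivative of $F(u+sv)$ at the chosen $s$ is nonpositive. Therefore

$$F(u)-F(u+sv)\ge\tfrac12s^2v'Qv.$$

This gives the first condition of Lemma 1. The third is immediate from (7).

Fix $u$. Let $\chi_j$ be $p_j^G$ divided by the second entry of the maximum in (7). It is distributed as $\alpha_k^{-1}\prod_{i=1}^k|\omega_i|^{-1/k}$, with independent standard Cauchy variables $\omega_i$. The formula $\mathbb E|\omega_i|^a=1/\cos(\pi a/2)$, valid for $|a|<1$, gives

$$\mathbb E\chi_j=\mathbb E\chi_j^2=\frac{\cos^k(\pi/k)}{\cos^{2k}(\pi/2k)}=\eta_k.$$

Put $\tilde\chi_j=p_j^G/\tilde p_j$. Because $(Qu)_j\le p_j^G$, either $\tilde\chi_j=\chi_j$ or $1\le\tilde\chi_j\le\chi_j$. In both cases,
$$2\tilde\chi_j-\tilde\chi_j^2\ge2\chi_j-\chi_j^2.$$
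Applying (2) with the true curvature $p^G$ to the random vector $v$, we obtain

$$F(u)-F(u+sv)\ge F(u)-F(u+v)\ge\frac12\sum_j\frac{u_jg_j^2}{p_j^G}\,(2\chi_j-\chi_j^2).$$

Taking expectations proves (20), whatever the dependence among the $\chi_j$.

Summing (20) shows that $\mathbb E\sum_t\Psi(u^t)<\infty$. Thus $\Psi(u^t)\to0$ almost surely. The iterates are bounded, so the second condition of Lemma 1 holds and $u^t\to u^*$.

Finally, fix $\rho$ with $1-\eta_k/(2\tau_G)<\rho<1$. By Lemma 6 and strong convexity, there is an $\epsilon>0$ such that

$$\eta_k\Psi(u)\ge(1-\rho)(F(u)-F^*)\quad\text{whenever }F(u)-F^*\le\epsilon.$$

The iterates never leave this sublevel set after entering it. For each fixed $t_0$, the sequence

$$\rho^{-t}\,(F(u^t)-F^*)\,\mathbf 1\{F(u^{t_0})-F^*\le\epsilon\},\qquad t\ge t_0,$$

is therefore a nonnegative supermartingale, and is almost surely bounded. Almost surely, the indicator equals one for some $t_0$. Letting $\rho$ decrease to $1-\eta_k/(2\tau_G)$ along a sequence proves (21). ∎

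## IV. WORKED EXAMPLE

This section draws a consequence of the theorems. No numerical experiments were run.

Take the data (14) with $q=1/2$. To obtain many more points than features, repeat every point $n$ times and divide $\beta$ by $n$. Each multiplier is then divided by $n$.

Repeated points have identical columns in every factor, so the lower bound of Theorem 1 is unchanged. On $S$ we still have $p_j^G\le3$, and $u_j^*/\beta\ge5/8$. Hence $\tau_G\le5$.

Table I compares the methods. Its first row uses Lemma 2(a) and the linear convergence theorem [14, Sec. 10.1], by which the spectral radius bounds $\limsup_t\|u^t-u^*\|^{1/t}$.

**TABLE I. COST AND SPEED ON THE REPEATED HADAMARD DATA**

| Algorithm | Operations per iteration | Asymptotic factor for $F-F^*$ |
|---|---|---|
| Gram update | $O(M^2)$ | at most $4/5$ |
| SBM, any factor | $O(Md)$ for a factor with $d$ rows | at least $1-1/(3+1.8d)$ |
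| Rule (7)–(8), $k=5$ | $O(Md)$ | at most $19/20$ |

Asymptotically, each digit of accuracy costs the randomized rule a bounded number of iterations, while SBM needs $\Omega(d)$. In the other direction, Lemma 2(c) shows that for $k=5$ the factor in (21) is below $1-1/(8\tau_B)$, for every problem satisfying Assumption 1 and every factor.

## V. CONCLUSION

With the best factor, splitting the data matrix increases the relaxation time by at most $d+1$ times that of Gram splitting. This bound is sharp precisely in Hadamard dimensions, and linear growth also occurs on well-scaled data. Five Cauchy probes per iteration avoid the loss, up to an absolute constant, without forming the Gram matrix.

The rate comparisons are asymptotic, whereas (20) holds at every iteration. The rotation in Theorem 2 depends on $u^*$, so it is a benchmark rather than a preprocessing step. The exact value of $\Gamma_d$ outside Hadamard dimensions remains open.

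## REFERENCES

[1] Y. Teng, Y. Liu, X. Xie, B. Lu, and Y. Kang, "Surrogate-based support vector machine method."

[2] F. Sha, L. K. Saul, and D. D. Lee, "Multiplicative updates for nonnegative quadratic programming in support vector machines," in *Adv. Neural Inform. Processing Syst. 15*, 2002.

[3] X. Xiao and D. Chen, "Multiplicative iteration for nonnegative quadratic programming," arXiv:1406.1008, 2014.

[4] S. Tyree et al., "Parallel support vector machines in practice," arXiv:1404.1066, 2014.

[5] V. K. Potluru, S. M. Plis, M. Mørup, V. D. Calhoun, and T. Lane, "Multiplicative updates for non-negative kernel SVM," arXiv:0902.4228, 2009.

[6] R. Balan and F. Jiang, "Factorization of positive-semidefinite operators with absolutely summable entries," arXiv:2409.20372, 2024.

[7] A. S. Bandeira, D. G. Mixon, and S. Steinerberger, "A lower bound for the Balan–Jiang matrix problem," arXiv:2405.06154, 2024.

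[8] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, pp. 307–323, 2006.

[9] P. Li, T. J. Hastie, and K. W. Church, "Nonlinear estimators and tail bounds for dimension reduction in $l_1$ using Cauchy random projections," *J. Mach. Learn. Res.*, vol. 8, pp. 2497–2532, 2007.

[10] A. M. Bradley and W. Murray, "Matrix-free approximate equilibration," arXiv:1110.2805, 2011.

[11] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, pp. 187–204, 1948.

[12] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, pp. 334–351, 1977.

[13] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
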